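# A SHORT PROOF OF THE ORACLE INEQUALITY FOR DECONVOLUTION WITH REPLICATE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a variable is measured with a symmetric error of unknown distribution, replicate measurements make it possible to recover its density. Comte, Samson and Stirnemann proved an oracle inequality for a penalized cut-off estimator in this model. We give an elementary proof of their theorem. At each frequency, the squared error is bounded by a deterministic weight times the cube of a single sub-Gaussian variable, and the result follows by integration. The only concentration tool is Hoeffding's inequality for a real sample mean. The proof covers every positive penalty constant and needs no smoothness assumption. Its constants depend on neither the target density nor the noise density.

**Keywords.** Deconvolution; Density estimation; Hoeffding's inequality; Model selection; Oracle inequality; Replicate observations

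## 1. Introduction

An ultrasound examination dates a pregnancy only up to an error whose distribution is unknown. Twins give access to this error, since they provide two measurements of the same date. This led Comte et al. [2014] to consider a sample of single observations
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
together with a sample of pairs
$$Y_{n+j,1}=X_{n+j}+\varepsilon_{n+j,1},\quad Y_{n+j,2}=X_{n+j}+\varepsilon_{n+j,2},\qquad j=1,\dots,M. \tag{2}$$
All the $X$'s and $\varepsilon$'s are independent. The former have density $f$, which is to be estimated, and the latter have unknown density $f_\varepsilon$.

Theorem 1 of Comte et al. [2014] shows that a penalized choice of the spectral cut-off balances bias and variance, up to logarithmic factors. Its proof splits an empirical process into five parts and controls the supremum of each over a ball of functions. Two parts rely on the analysis of the known-noise case by Comte et al. [2006], and hence on Talagrand's inequality. The others use three separate bounds for the estimated inverse of the noise characteristic function, along with the inequalities of Bernstein and Rosenthal.

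Several neighbouring problems have been studied. Truncating an estimated noise characteristic function goes back to Neumann [1997], and rates under replication were obtained by Li and Vuong [1998] and Delaigle et al. [2008]. For an independent sample of pure noise, adaptive procedures were given by Comte and Lacour [2011] on the line, by Johannes and Schwarz [2013] and Johannes and Loizeau [2021] on the circle, and by Brenner Miguel et al. [2023] for multiplicative errors. Kappus and Mabon [2014] also cover replicates, with a different threshold and a data-driven penalty. These adaptive results again rest on Talagrand's inequality. Duval and Kappus [2019] use Hoeffding's inequality instead, at the price of a logarithm, for a known noise density and a selection rule without penalty.

Our proof borrows two ideas from this literature. As in Johannes and Schwarz [2013], the error due to estimating the noise is bounded in expectation and is not charged to the penalty. As in Duval and Kappus [2019], deviations are controlled one frequency at a time. Our contribution is a pathwise inequality, Lemma 1, which gathers all the randomness at a given frequency into one factor. It holds for every sample, on both sides of the truncation threshold. No supremum of an empirical process is then needed, and the dependence between the numerator and the denominator of the estimator requires no treatment.

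Section 2 recalls the estimator. Section 3 bounds its error at a fixed frequency, and Section 4 states the oracle inequality. Section 5 contains some comments, and Section 6 contains all the proofs.

## 2. Model and estimator

We write $g^*(u)=\int e^{iux}g(x)\,dx$ for the Fourier transform, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\wedge,\vee$ for minimum and maximum. Let $n,M\ge1$ and $N=n+M$. The following assumption is in force throughout.

**Assumption (A).** The density $f$ is square integrable, the noise is symmetric, and $f_\varepsilon^*$ has no zero.

The function $f_\varepsilon^*$ is then real and continuous with $f_\varepsilon^*(0)=1$, so it is positive. The functions $f_Y^*=f^*f_\varepsilon^*$ and $(f_\varepsilon^*)^2$ have the unbiased estimators
$$\hat f_Y^*(u)=\frac1N\Big(\sum_{j=1}^n e^{iuY_j}+\sum_{j=1}^M e^{iuY_{n+j,1}}\Big),\qquad \widehat{(f_\varepsilon^*)^2}(u)=\frac1M\sum_{j=1}^M\cos\big(u(Y_{n+j,1}-Y_{n+j,2})\big).$$
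Each is a mean of i.i.d. variables. Set $1/\tilde f_\varepsilon^*=\big(\widehat{(f_\varepsilon^*)^2}\big)^{-1/2}$ where $\widehat{(f_\varepsilon^*)^2}\ge M^{-1/2}$, and $1/\tilde f_\varepsilon^*=0$ elsewhere. With $\hat f^*=\hat f_Y^*/\tilde f_\varepsilon^*$, the estimator of Comte et al. [2014] and its deterministic counterpart are
$$\hat f_m(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-ixu}\hat f^*(u)\,du,\qquad f_m(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-ixu}f^*(u)\,du.$$
By Plancherel's formula, $\|f-\hat f_m\|^2=B(m)+V(m)$, where
$$B(m)=\|f-f_m\|^2=\frac1{2\pi}\int_{|u|>\pi m}|f^*|^2,\qquad V(m)=\frac1{2\pi}\int_{|u|\le\pi m}|\hat f^*-f^*|^2.$$
The variance terms are expressed through
$$\Delta_2(m)=\int_{-\pi m}^{\pi m}\frac{1}{(f_\varepsilon^*)^2},\qquad \Delta_k^{(f)}(m)=\int_{-\pi m}^{\pi m}\frac{|f^*|^2}{(f_\varepsilon^*)^k},\qquad Q_2(m)=\frac{\Delta_2^{(f)}(m)}{\sqrt M}\wedge\frac{\Delta_4^{(f)}(m)}{M}.$$

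## 3. Upper bound of the error at a fixed frequency

We combine the two normalized sampling errors into
$$T(u)=1+\sqrt N\,\big|\hat f_Y^*(u)-f_Y^*(u)\big|+\sqrt M\,\big|\widehat{(f_\varepsilon^*)^2}(u)-(f_\varepsilon^*)^2(u)\big|.$$

**Lemma 1.** *For every sample and at every frequency,*
$$|\hat f^*-f^*|^2\le 2T^3\Big(\frac1{N(f_\varepsilon^*)^2}+h\Big),\qquad\text{where}\quad h=|f^*|^2\Big(1\wedge\frac1{M(f_\varepsilon^*)^4}\Big).$$

This takes the place of the moment bounds in the style of Neumann [1997]. We need only one fact about the distribution of $T$.

**Lemma 2.** *For each $\lambda\ge0$ there is a finite number $c(\lambda)$, depending on $\lambda$ alone, such that for all $u\in\mathbb R$,*
$$\mathbb E\big[T(u)^3e^{\lambda T(u)^{3/2}}\big]\le c(\lambda).$$

## 4. Cut-off selection

### 4.1. General principle

Fix any constants $C_0,K_0>0$. The collection of cut-offs is $\mathcal M_{n,M}=\{1,\dots,m(n,M)\}$, where $m(n,M)$ is such that
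$$\frac{\Delta_2(m)}N\vee\frac{\Delta_2^{(f)}(m)}{\sqrt M}\vee\frac{\Delta_4^{(f)}(m)}M\le C_0\qquad\text{for all }m\in\mathcal M_{n,M}. \tag{3}$$
The penalty is
$$\mathrm{pen}(m)=K_0\Big\{\log(M)\log(N)\frac{\Delta_2(m)}N+\Big(\log(M)\frac{\Delta_2^{(f)}(m)}{\sqrt M}\wedge\log^{3/2}(M)\frac{\Delta_4^{(f)}(m)}M\Big)\Big\},$$
and the selected cut-off is
$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M_{n,M}}\big(-\|\hat f_m\|^2+\mathrm{pen}(m)\big). \tag{4}$$

The next lemma is deterministic. It is a form of a standard step in model selection; compare Comte and Johannes [2012, Lemma 2.1] and Brenner Miguel et al. [2023, (2.12)].

**Lemma 3.** *Let $R$ be such that $V(k)\le\frac14\mathrm{pen}(k)+R$ for all $k\in\mathcal M_{n,M}$. Then, for all $m\in\mathcal M_{n,M}$,*
$$\|f-\hat f_{\hat m}\|^2\le 2B(m)+\tfrac52\,\mathrm{pen}(m)+2R.$$

### 4.2. Theoretical result

**Theorem 1.** *Under (A), for every $m\in\mathcal M_{n,M}$,*
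$$\mathbb E\big(\|f-\hat f_{\hat m}\|^2\big)\le C\big(\|f-f_m\|^2+\mathrm{pen}(m)\big)+\frac{C''}M,$$
*where $C$ is a universal constant and $C''$ depends only on $K_0$ and $C_0$.*

This contains Theorem 1 of Comte et al. [2014], which concerns the same estimator, collection and penalty. That statement has an additional remainder $C'/n$. It also assumes two-sided decay bounds on $f_\varepsilon^*$ and a smoothness condition on $f\in\mathbb L^2$ (their (A2) and (A3)).

**Remark 1.** Up to inequality (7) below, the proof uses only that $\mathrm{pen}(k)\ge K_0\log^2(M)\Delta_2(k)/N$. The part of the penalty involving $f$ can therefore be deleted. The term $Q_2(m)$ then enters the risk bound without any logarithm.

## 5. Concluding remarks

The two terms of Lemma 1 play different roles. The weight $h$ is integrable over the whole line, so its contribution can be bounded without knowing which cut-off is selected. Only the weight $1/(N(f_\varepsilon^*)^2)$ has to be penalized. For that term it is enough that $T^3$ rarely exceeds a multiple of $\log^2M$. As $T$ is sub-Gaussian, any positive multiple will do, which is why $K_0$ is arbitrary.

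As in the original theorem, the penalty depends on unknown quantities. For a fully data-driven procedure with replicates, see Kappus and Mabon [2014].

## 6. Appendix: Proofs

### 6.1. Proof of Lemma 1

Put $x=\sqrt M(f_\varepsilon^*)^2$, $y=\sqrt M\,\widehat{(f_\varepsilon^*)^2}$ and $W=f_\varepsilon^*/\tilde f_\varepsilon^*$. Then $x>0$ and $|x-y|\le T-1$.

If $y<1$, then $W=0$ and $x\le T$, so $|W-1|=1\le T^{3/2}/x$.

If $y\ge1$, then $W^2=x/y\le1+|x-y|\le T$, and
$$|W-1|=W\,|1-W^{-1}|\le W\,|1-W^{-2}|=W\,\frac{|x-y|}x\le\frac{T^{3/2}}x.$$

In both cases $0\le W\le\sqrt T$. Since $T\ge1$, this also gives $|W-1|\le T^{3/2}$. Hence $(W-1)^2\le T^3(1\wedge x^{-2})$. Now write
$$\hat f^*-f^*=W\,\frac{\hat f_Y^*-f_Y^*}{f_\varepsilon^*}+(W-1)f^*,$$
and use $|a+b|^2\le2|a|^2+2|b|^2$ and $|\hat f_Y^*-f_Y^*|^2\le T^2/N$. □

### 6.2. Proof of Lemma 2

The inequality of Hoeffding [1963] states that the mean $\bar\xi$ of $r$ independent variables with values in $[-1,1]$ satisfies
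$$\mathbb P\big(\sqrt r\,|\bar\xi-\mathbb E\bar\xi|\ge t\big)\le2e^{-t^2/2},\qquad t\ge0.$$
Apply it to the real part of $\hat f_Y^*(u)$, to its imaginary part, and to $\widehat{(f_\varepsilon^*)^2}(u)$. This gives $\mathbb P(T(u)\ge1+3t)\le6e^{-t^2/2}$. Summing over the events $\{3j+1\le T(u)<3j+4\}$, we may take
$$c(\lambda)=6\sum_{j\ge0}(3j+4)^3\exp\big(\lambda(3j+4)^{3/2}-j^2/2\big)<\infty.\qquad\square$$

### 6.3. Proof of Lemma 3

Suppose that $\hat m\ge m$. By (4),
$$4V(\hat m)-4R\le\mathrm{pen}(\hat m)\le\mathrm{pen}(m)+\frac1{2\pi}\int_{\pi m<|u|\le\pi\hat m}|\hat f^*|^2\le\mathrm{pen}(m)+2V(\hat m)+2B(m).$$
Thus $V(\hat m)\le B(m)+\frac12\mathrm{pen}(m)+2R$. Adding $B(\hat m)\le B(m)$ gives the claim.

Suppose that $\hat m<m$. By (4), $\|\hat f_m-\hat f_{\hat m}\|^2=\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\mathrm{pen}(m)$. Therefore
$$\|f-\hat f_{\hat m}\|^2\le2\big(B(m)+V(m)\big)+2\,\mathrm{pen}(m)\le2B(m)+\tfrac52\,\mathrm{pen}(m)+2R.\qquad\square$$

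### 6.4. Proof of Theorem 1

Let $\lambda=2/\sqrt{K_0}$. If $T^3>\frac{K_0}4\log^2M$, then $e^{\lambda T^{3/2}}>M$. So in all cases
$$T^3\le\frac{K_0}4\log^2M+\frac1M\,T^3e^{\lambda T^{3/2}}. \tag{5}$$
Integrate the inequality of Lemma 1 over $[-\pi k,\pi k]$, using (5) in its first term. As $\log M\le\log N$, we obtain $V(k)\le\frac14\mathrm{pen}(k)+R$ for all $k\in\mathcal M_{n,M}$, with
$$R=\frac1{\pi M}\int_{|u|\le\pi m(n,M)}\frac{T^3e^{\lambda T^{3/2}}}{N(f_\varepsilon^*)^2}+\frac1\pi\int_{\mathbb R}T^3h.$$

Fix $m\in\mathcal M_{n,M}$. Outside $[-\pi m,\pi m]$ we bound $h$ by $|f^*|^2$. Inside, we use $1\wedge z^2\le z\wedge z^2$ with $z=1/(\sqrt M(f_\varepsilon^*)^2)$. This gives $\int_{\mathbb R}h\le2\pi B(m)+Q_2(m)$. By Tonelli's theorem, Lemma 2 and (3),
$$\mathbb E R\le\frac{c(\lambda)C_0}M+c(0)\big(2B(m)+Q_2(m)\big). \tag{6}$$
Lemma 3 and (6) yield
$$\mathbb E\big(\|f-\hat f_{\hat m}\|^2\big)\le\big(2+4c(0)\big)B(m)+\tfrac52\,\mathrm{pen}(m)+2c(0)Q_2(m)+\frac{2c(\lambda)C_0}M. \tag{7}$$

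Finally, let $M_0=\exp(1\vee K_0^{-1})$. If $M\ge M_0$, then $Q_2(m)\le\mathrm{pen}(m)$. If $M<M_0$, then (3) gives $Q_2(m)\le C_0\le C_0M_0/M$. The theorem follows with $C=3+4c(0)$ and $C''=2C_0\big(c(\lambda)+c(0)M_0\big)$. □
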